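# Sharp Lower Bounds for Estimating Laplacian Constrained Gaussian Graphical Models with Centered Gaussian Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a graph from vector data is often posed as estimating the Laplacian precision matrix of a Gaussian model. Trimmed likelihood has been analyzed for this task when about $\sqrt n$ of the $n$ samples are outliers, and tested on outliers that are themselves Gaussian. We determine how well any method can do against independent centered Gaussian outliers with arbitrary covariances.

Consider Laplacians of spectral norm at most one with $p$ nodes and at most $s$ edges, where $p$ is large and $s\ge 3p$. Let $k=s\log(ep^2/s)$. If $n\ge Ck$ and a fraction $\varepsilon\le 1/4$ of the samples are outliers, the minimax Frobenius error has order
$$\frac{\varepsilon}{\sqrt{\ell(1+\ell/p)}},\qquad \ell=\log\Big(1+\frac{n\varepsilon^2}{k}\Big).$$
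The main result is the lower bound. It shows that the clean rate is lost beyond order $\sqrt{nk}$ outliers, and that the dimension $k$ multiplies the exponential sample cost of accuracy. The matching estimator uses exhaustive search.

## 1. Introduction

When the relations between variables are not observed, a graph describing them has to be inferred from measurements at its nodes. A Laplacian Constrained Gaussian Graphical Model (LCGGM) treats these measurements as Gaussian vectors whose precision matrix is the graph Laplacian (Egilmez et al., 2017). For clean samples, Ying et al. (2020; 2021) give Frobenius error rates for sparse graphs, and Pavez (2022) proves consistency in Stein's loss without sparsity.

Vargas Vieyra (2022) adapted the trimmed likelihood of Yang & Lozano (2015) to LCGGMs. The stated guarantee allows $b\lesssim\sqrt n$ outliers. It has order $p\sqrt{\log p/n}+\sqrt{b\log p/n}$, with factors depending on the graph and on the size of the outliers. The accompanying simulations go well beyond this range: a fifth of the samples come from a second centered Gaussian. This raises the question of how many Gaussian outliers are harmless, and what accuracy remains possible with more.

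Arbitrary outliers force an error of order $\varepsilon=b/n$ (Chen et al., 2018); see Ozminkowski et al. (2026) for constrained covariance estimation in that model. Structured outliers can permit consistency. For a Gaussian mean whose outliers are shifted copies of the same Gaussian, Carpentier et al. (2021) treat one-sided shifts, and Kotekal & Gao (2024) find the univariate rate for general shifts. In dimension $p$, Diakonikolas et al. (2025) reach accuracy $\Delta$ with $\widetilde O(p/\Delta^{2+o(1)}+2^{O(1/\Delta^2)})$ samples. Thus, for mean shifts, the costs of dimension and accuracy add, up to logarithmic factors. A product of the two costs appears in the missing data model of Verchand et al. (2026), where the contamination need not be a Gaussian mixture.

Here we prove that the two costs multiply for centered Gaussian outliers. We construct outliers that send every covariance in a small spectral norm ball to almost the same observed distribution. Together with a matching estimator, this gives the minimax rate in the range stated in the abstract. To our knowledge, neither this lower bound nor the exact rate has appeared before. We also show that trimming can lose the clean rate much earlier than necessary. If the outliers must themselves be LCGGMs, we obtain the same rate outside one narrow range of $b$, which remains open.

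## 2. Background and Setting

This section fixes the parameter space and the contamination model. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $Z,Z_1,Z_2$ for independent standard normal variables.

### 2.1. Graph Laplacian

Nonnegative weights $w_{ij}$ on $p$ nodes define the Laplacian
$$L=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top .$$
For a connected graph, $L$ is positive definite on $H=\mathbf 1^\perp$, which has dimension $m=p-1$. All inverses, square roots, determinants and eigenvalues are taken on $H$. Let $\mathcal S_{p,s}$ be the set of Laplacians of connected graphs with at most $s$ edges, and let $P_L=\mathcal N(0,L^{-1})$.

We use the Frobenius norm and the metric
$$d(L,L')=\|\log(L^{-1/2}L'L^{-1/2})\|_F,$$
which is invariant under congruence and inversion (Bhatia, 2007). They satisfy
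$$\|L'-L\|_F\le\|L\|\,\big(e^{d(L,L')}-1\big).\tag{1}$$

### 2.2. Problem setup

We observe independent centered Gaussian vectors $X_1,\dots,X_n\in H$. At least $n-b$ of them have law $P_L$. The others have unknown covariances, which may be singular and may differ from each other. Their positions are also unknown. Let $\mathcal P(L,b)$ be the set of these joint laws, and define
$$\varepsilon=\frac bn,\quad k=s\log\frac{ep^2}{s},\quad N=\frac{b^2}{nk},\quad \ell=\log(1+N),\quad r=\frac{\varepsilon}{\sqrt{\ell(1+\ell/p)}}.\tag{2}$$

The trimmed estimator of Vargas Vieyra (2022), supplied with the correct number of outliers, solves
$$\min_{L',h}\ -\log\det L'+\operatorname{Tr}(L'S_h)+\sum_{i<j}\operatorname{pen}_\lambda(w'_{ij}),\qquad S_h=\frac1{n-b}\sum_t h_tX_tX_t^\top .\tag{3}$$
Here $L'$ is a Laplacian with entrywise norm $\|L'\|_1\le R$, and $h\in\{0,1\}^n$ has $n-b$ ones. The penalty is MCP or SCAD, so $0\le\operatorname{pen}'_\lambda\le\lambda$. By a *local optimum* we mean a pair in which $h$ is optimal given $L'$, and $L'$ is a local minimizer given $h$.

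## 3. Limits of Robust Estimation with Gaussian Outliers

We describe the outliers used in the lower bound and the estimator that matches it, and then state the guarantees.

### 3.1. Proposed Constructions

**The outliers.** Suppose the good samples have covariance $I+\tau B$, where $\|B\|\le1$. Outliers can cancel the perturbation on average by moving in direction $-B$. This leaves a positive multiple of $(v^\top Bv)^2$ in the fourth cumulant of $v^\top X$, which reveals the direction. The analogous excess variance drives the dimension reduction of Diakonikolas et al. (2025).

For covariances, this trace can be removed. Work in an eigenbasis of $B$, with eigenvalues $\beta_i$. Let $\Gamma$ have independent entries $\Gamma_{ij}\sim\mathcal N(0,1-\beta_i\beta_j)$, and set $W_B=(\Gamma+\Gamma^\top)/2$. Then
$$\operatorname{Var}(v^\top W_Bv)=\|v\|^4-(v^\top Bv)^2.\tag{4}$$
Adding $W_B$ can therefore turn the revealing term into a rotation invariant one.

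Our outliers have covariance $I+\sigma(uI+xB+\sqrt\rho\,W_B)$, with $(u,x,\rho)$ random. We choose the law of this triple so that many moments are independent of $B$. Moment matching by duality goes back to Lepski et al. (1999) and Cai & Low (2011), and Diakonikolas et al. (2017) use matched moments to hide a direction. The additional ingredients here are (4) and a Harnack-type inequality, Lemma A.1, whose constant does not depend on the number of moments.

**The estimator.** We refine a minimum distance estimate (Yatracos, 1985) by pairwise tests. The test functions $f_{L',L''}$ come from Lemma 3.3. They are a multivariate Mellin counterpart of the Fourier tests of Kotekal & Gao (2024).

Let $\mathbb P_n$ be the empirical law. Let $\mathcal A$ consist of the sets on which one density $P_{L'}$ exceeds another $P_{L''}$, for $L',L''\in\mathcal S_{p,s}$. Put $U=(1+N)^{1/4}$ and $\kappa=\varepsilon/(2U)$. Fix a maximal $\kappa$-separated subset $\mathcal M$ of $(\mathcal S_{p,s},d)$. The universal constants $N_1$ and $C_1$ are chosen in Appendix D.

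> **Algorithm 1** (input: the samples, $s$ and $b$)
>
> 1. Choose $\widetilde L\in\mathcal S_{p,s}$ minimizing $\sup_{A\in\mathcal A}|\mathbb P_n(A)-P_{\widetilde L}(A)|$ to within $\sqrt{k/n}$. If $N\le N_1$, return $\widetilde L$.
> 2. Let $\mathcal C=\{L'\in\mathcal M: d(L',\widetilde L)\le(C_1+1)\varepsilon\}$.
> 3. Return any $\widehat L\in\mathcal C$ such that $|\mathbb P_nf-P_{\widehat L}f|\le3\varepsilon$ for all $f=f_{L',L''}$ with $L',L''\in\mathcal C$ and $d(L',L'')\ge200r$. If there is none, return $\widetilde L$.

We make no claim of computational efficiency.

### 3.2. Theoretical Analysis

**Assumption 3.1.** For sufficiently large universal constants $p_0$ and $C$,
$$p\ge p_0,\qquad 3p\le s\le\binom p2,\qquad n\ge Ck,\qquad 1\le b\le n/4.$$

The first lemma is the core of the lower bound. Its reference distribution does not depend on $B$.

**Lemma 3.2.** *There is a universal $c_*>0$ with the following property. Let $m\ge1$, let $0<\alpha\le1/2$, let $J\ge4$ be a power of two, and put*
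$$\tau=\frac{c_*\alpha}{\sqrt{J(m+J)}}.$$
*There is a distribution $Q_*$ on $\mathbb R^m$ such that, for every symmetric $B$ with $\|B\|\le1$, some random symmetric matrix $\bar A$ with $\|\bar A\|\le1/12$ satisfies*
$$\mathrm{KL}(Q_B\,\|\,Q_*)\le8\alpha^24^{-J},\qquad Q_B=(1-\alpha)\mathcal N(0,I+\tau B)+\alpha\,\mathbb E\,\mathcal N(0,I+\bar A).$$
*If $B=\pm I$, then $\bar A$ is a random multiple of $I$.*

Appendix C proves this lemma. The next one, proved in Appendix D, limits what Gaussian outliers can hide.

**Lemma 3.3.** *Let $0<\varepsilon\le1/4$, let $L'\ne L''$ be positive definite on $H$, and put $z=24\varepsilon/d(L',L'')$. There is a function $f=f_{L',L''}:H\to\mathbb C$ such that:*

1. *$|\mathbb Ef(X)|\le1$ for every centered Gaussian $X$;*
2. *$|P_{L'}f-P_{L''}f|>6\varepsilon$;*
3. *$\log\|f\|_\infty\le\min(z^2,z\sqrt m)$.*

These lemmas lead to matching bounds.

**Theorem 3.4 (lower bound).** *Under Assumption 3.1, for every estimator $\widehat L$ there are $L\in\mathcal S_{p,s}$, with eigenvalues in $[1/32,1]$, and a law in $\mathcal P(L,b)$ under which*
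$$\Pr\big(\|\widehat L-L\|_F\ge cr\big)\ge\tfrac12.$$
*All outlier covariances can be taken between $\frac12L^{-1}$ and $2L^{-1}$.*

**Theorem 3.5 (upper bound).** *Under Assumption 3.1, for every $L\in\mathcal S_{p,s}$ and every law in $\mathcal P(L,b)$, Algorithm 1 satisfies*
$$d(\widehat L,L)\le Cr\qquad\text{and}\qquad\|\widehat L-L\|_F\le C\|L\|\,r$$
*with probability at least $1-2e^{-k}$.*

The proofs are in Appendices B and D.

**Corollary 3.6.** *Under Assumption 3.1, consider Frobenius error with success probability $2/3$, uniformly over $L\in\mathcal S_{p,s}$ with $\|L\|\le1$ and over $\mathcal P(L,b)$.*

1. *The clean rate $O(\sqrt{k/n})$ is attainable if and only if $b=O(\sqrt{nk})$.*
2. *Let $\psi=\min(\varepsilon^2/\Delta^2,\ \varepsilon\sqrt p/\Delta)$. Error $\Delta$ requires*
$$n\ge\frac{k}{\varepsilon^2}\big(e^{c\psi}-1\big),$$
*and the same inequality with $C$ in place of $c$ is sufficient.*

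*Proof.* The ratio $r^2/(k/n)=N/(\ell(1+\ell/p))$ is bounded exactly when $N$ is bounded. For the second part, the solution of $\ell(1+\ell/p)=y^2$ has order $\min(y^2,y\sqrt p)$. ∎

For example, fix $\varepsilon$ and take $\Delta=K/\sqrt{\log p}$ with $K$ a large constant. The mean-shift problem then needs only $p\operatorname{polylog}p$ samples. Our problem needs at least $k\,p^{c'}$ samples for large $p$, where $c'=c'(K,\varepsilon)>0$.

## 4. Examples

We examine two scenarios analytically. Appendix E contains the proofs.

**Sc1: the outliers are LCGGMs.** The simulations of Vargas Vieyra (2022) use Laplacian outliers and report relative Frobenius error. Such outliers are costly even when the graph is known up to scale.

**Proposition 4.1.** *Let $p\ge2$, $\sqrt n\le b\le n/4$ and $\ell_1=\log(1+b^2/n)$. Fix the Laplacian $L_0$ of a connected graph. For every estimator there are $L=\theta L_0$, with $\theta\in[1/2,2]$, and at most $b$ outliers whose precision matrices are multiples of $L_0$, such that*
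$$\Pr\left(\frac{\|\widehat L-L\|_F}{\|L\|_F}\ge\frac{c\,\varepsilon}{\sqrt{\ell_1(p+\ell_1)}}\right)\ge\frac13.$$

Take $L_0$ to be the base Laplacian of Lemma A.4, for which $\|L_0\|_F\asymp\sqrt p$. The resulting bound has order $r$ whenever $N\ge k^\gamma$ for a fixed $\gamma>0$. When $N=O(1)$, the argument for Theorem 3.4 needs no outliers. So $r$ is also the rate for Laplacian outliers in both ranges.

In the remaining range, $1\ll N\le k^{o(1)}$, our sharp lower bound uses non-Laplacian Gaussian outliers. We do not determine the rate for Laplacian outliers there.

**Sc2: the outliers have covariance zero.** These outliers satisfy any upper bound on their size, yet they bias the trimmed estimator.

**Proposition 4.2.** *Let $\|L\|\le1$, and let $\mu>0$ be the smallest eigenvalue of $L$. Suppose exactly $b\le n/4$ samples are zero and the rest are independent draws from $P_L$. If $R\ge2\|L\|_1$ and $\varepsilon\ge\lambda+C\sqrt{\log p/n}$, then with probability at least $1-1/p$ every local optimum $(\widetilde L,\widetilde h)$ of (3) satisfies*
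$$\|\widetilde L-L\|_F\ge\tfrac12\mu\varepsilon\sqrt{p-1}.$$

Consider well-conditioned graphs with $s\asymp p$ and the usual choice $\lambda\asymp\sqrt{\log p/n}$. Trimming then loses the clean rate once $b\gg\sqrt{n\log p}$. For this estimator, the budget $b\lesssim\sqrt n$ can be enlarged by at most order $\sqrt{\log p}$ if the clean rate is to hold. The limit for the problem itself is $\sqrt{np\log p}$.

## References

Bhatia, R. *Positive Definite Matrices.* Princeton University Press, 2007.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. Estimating minimum effect with outlier selection. *Annals of Statistics*, 2021.

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

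Cook, N., Goldstein, L., and Johnson, T. Size biased couplings and the spectral gap for random regular graphs. *Annals of Probability*, 2018.

Devroye, L., Mehrabian, A., and Reddad, T. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Pittas, T. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.

Egilmez, H. E., Pavez, E., and Ortega, A. Graph learning from data under Laplacian and structural constraints. *IEEE Journal of Selected Topics in Signal Processing*, 2017.

Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.

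Kotekal, S. and Gao, C. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Ouimet, F. and Greaves, D. A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234, 2026.

Ozminkowski, S., Jiang, H., and Neykov, M. Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840, 2026.

Pavez, E. Laplacian constrained precision matrix estimation: Existence and high dimensional consistency. *AISTATS*, 2022.

Pillai, N. S. and Meng, X.-L. An unexpected encounter with Cauchy and Lévy. *Annals of Statistics*, 2016.

Tikhomirov, K. and Youssef, P. The spectral gap of dense random regular graphs. *Annals of Probability*, 2019.

Vargas Vieyra, M. Robust estimation of Laplacian constrained Gaussian graphical models with trimmed non-convex regularization. *ICML Workshop on Principles of Distribution Shift*, 2022.

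Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.

Vershynin, R. *High-Dimensional Probability.* Cambridge University Press, 2018.

Yang, E. and Lozano, A. C. Robust Gaussian graphical modeling with the trimmed graphical lasso. *NeurIPS*, 2015.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

Ying, J., Cardoso, J. V. de M., and Palomar, D. Nonconvex sparse graph learning under Laplacian constrained graphical model. *NeurIPS*, 2020.

Ying, J., Cardoso, J. V. de M., and Palomar, D. Minimax estimation of Laplacian constrained precision matrices. *AISTATS*, 2021.

## A. Useful lemmas

Let $J\ge4$ be a power of two. For a real polynomial $F(u,x)$ of total degree at most $J$, define
$$F_\rho(u,x)=e^{\rho(\partial_u^2-\partial_x^2)/2}F(u,x)=\mathbb EF(u+\sqrt\rho Z_1,\ x+i\sqrt\rho Z_2)$$
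and
$$G_\rho(u,x)=\mathbb EF(u+\sqrt\rho Z,x)=\mathbb EF_\rho(u,x+\sqrt\rho Z).\tag{5}$$
The two expressions in (5) agree because both equal $e^{\rho\partial_u^2/2}F$.

**Lemma A.1.** *Suppose $F_\rho\ge0$ on $\mathbb R^2$ for every $\rho\in[0,J]$, and let*
$$M=\max\{G_\rho(u,0):|u|\le J,\ 0\le\rho\le J\}.$$
*Then, with $C_0=8e^{10}$,*
$$|F(0,\delta)-F(0,0)|\le C_0M\delta\qquad(0\le\delta\le1).$$
*Moreover, $M=0$ implies $F=0$.*

*Proof.* If $M=0$, then (5) shows that $F_J$ vanishes on $[-J,J]\times\mathbb R$. Hence $F_J=0$, and so $F=0$.

Otherwise normalize $M=1$. Fix $|u|\le J$ and write $g_\rho(x)=G_\rho(u,x)$. Let $\phi_\rho$ be the density of $\mathcal N(0,\rho)$. We use three estimates.

First, $F\ge0$ and $\phi_\rho\le2\phi_{\rho'}$ for $\rho\le\rho'\le4\rho$. The first expression in (5) gives
$$g_\rho(x)\le2g_{\rho'}(x).\tag{6}$$

Second, $\phi_\rho(y-x)=e^{x^2/(2\rho)}\sqrt{\phi_\rho(y)\phi_\rho(y-2x)}$. Apply Cauchy–Schwarz to the second expression in (5), and use $g_\rho(0)\le1$:
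$$g_\rho(x)\le e^{x^2/(2\rho)}g_\rho(2x)^{1/2}\qquad(0<\rho\le J).\tag{7}$$

Third, $q(Z)=F_J(u,\sqrt JZ)$ is nonnegative and has mean at most one. Gaussian hypercontractivity gives $\|q\|_4\le3^{J/2}\|q\|_2$, and Hölder's inequality gives $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$. Hence $\|q\|_2\le3^J$, and
$$g_J(\pm J)=\mathbb E\big[q(Z)e^{\pm\sqrt JZ-J/2}\big]\le3^Je^{J/2}\le e^{2J}.\tag{8}$$

Fix a sign. For $1\le j\le\log_2J$, put
$$\rho_j=\min(4^{j-1},J),\qquad y_j=2^{-j}\log^+g_{\rho_j}(\pm2^j).$$
The last $\rho_j$ equals $J$, so the last $y_j$ is at most $2$ by (8). Since $4^j/\rho_{j+1}\le1+4^j/J$, inequalities (6) and (7) give
$$y_j\le y_{j+1}+2^{-j}\big(\log2+\tfrac12\big)+2^{j-1}/J.$$
Summing yields $y_1\le4$. Thus $g_1(\pm2)\le e^8$.

For $|x|\le1$ and all $y$, we have $|\phi_1'(y-x)|\le e^2(\phi_1(y-2)+\phi_1(y+2))$. Since $F_1\ge0$, it follows that $|g_1'(x)|\le2e^{10}$. The polynomial
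$$V(u)=G_1(u,\delta)-G_1(u,0)$$
therefore has degree at most $J$ and is bounded by $2e^{10}\delta$ on $[-J,J]$. Bernstein's bound on the growth of a polynomial off an interval gives, for real $y$,
$$|V(iy)|\le2e^{10}\delta\Big(|y|/J+\sqrt{1+y^2/J^2}\Big)^J\le2e^{10}\delta\,e^{|y|}.$$
Finally, $F(0,\delta)-F(0,0)=(e^{-\partial_u^2/2}V)(0)=\mathbb EV(iZ)$, and $\mathbb Ee^{|Z|}\le4$. ∎

**Lemma A.2.** *Let $0<\alpha\le1/2$ and $\delta=\alpha/(2C_0)$. There are finitely supported probability measures $\pi$ on $\mathbb R^2\times[0,J]$ and $\nu$ on $[-J,J]\times[0,J]$ such that every $F$ of degree at most $J$ satisfies*
$$(1-\alpha)F(0,\delta)+\alpha\int F_\rho(u,x)\,d\pi=(1-\alpha)F(0,0)+\alpha\int G_\rho(u,0)\,d\nu.\tag{9}$$
*In addition, $\int(|u|+|x|)^Jd\pi\le(3J)^J$.*

*Proof.* As $\pi$ and $\nu$ vary, the left side of (9) minus the right side ranges over a convex set of linear functionals on polynomials modulo constants. Suppose this set omits zero. Finite-dimensional separation then gives a nonconstant $F$ on which all these functionals are nonnegative.

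Taking point masses shows that $F_\rho(u,x)$ is bounded below on $\mathbb R^2\times[0,J]$. Add a constant to make its infimum zero. Point masses and Lemma A.1 now give
$$\alpha M\le(1-\alpha)\big(F(0,\delta)-F(0,0)\big)\le\alpha M/2.$$
Thus $M=0$ and $F=0$, a contradiction. This proves (9).

For the moment bound we use $\|Z\|_j\le\sqrt j$. For $F=u^J$, Jensen's inequality gives $F_\rho\ge u^J$, so (9) yields $\int u^Jd\pi\le(2J)^J$. For $F=\mathbb E(x+\sqrt JZ)^J$, we have
$$F_\rho=\mathbb E(x+\sqrt{J-\rho}\,Z)^J\ge x^J,\qquad F(0,\delta)\ge F(0,0).$$
So (9) yields $\int x^Jd\pi\le F(0,0)\le J^J$. Minkowski's inequality completes the proof. ∎

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. For a symmetric matrix $A$, define
$$h_j(A)=\frac{(\nabla^\top A\nabla)^j\varphi}{2^jj!\,\varphi}.$$
This function depends linearly on the polynomial $v\mapsto(v^\top Av)^j$. Its norm $\|\cdot\|_2$ is taken in $L^2(\varphi)$.

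**Lemma A.3.** *Let $A$ be diagonal in a real orthonormal basis, with possibly complex eigenvalues. For $\bar m\ge m$ and $j\ge1$,*
$$\|h_j(A)\|_2\le(3\|A\|)^j\max(1,\bar m/j)^{j/2}.$$
*If $A$ is real and $\|A\|<1$, the density of $\mathcal N(0,I+A)$ relative to $\mathcal N(0,I)$ is $\sum_{j\ge0}h_j(A)$.*

*Proof.* Let $a_1,\dots,a_m$ be the eigenvalues. Orthogonality of Hermite polynomials gives
$$\|h_j(A)\|_2^2=\sum_{j_1+\dots+j_m=j}\ \prod_i\binom{2j_i}{j_i}\frac{|a_i|^{2j_i}}{4^{j_i}}=[z^j]\prod_i(1-z|a_i|^2)^{-1/2}.$$
This is at most $\|A\|^{2j}\binom{m/2+j-1}{j}\le\|A\|^{2j}\big(e(m/2+j)/j\big)^j$, which proves the bound.

For real $A$ with $\|A\|<1$, the same formula shows that the orthogonal series converges in $L^2(\varphi)$. After multiplication by $\varphi$, its Fourier transform is $e^{-v^\top(I+A)v/2}$. ∎

**Lemma A.4.** *Let $p\ge p_0$, $3p\le s\le\binom p2$ and $0<t\le1/4$. There are Laplacians $L_v\in\mathcal S_{p,s}$, indexed by $v\in\mathcal V$, and an operator $\bar L$ on $H$, all with eigenvalues in $[1/32,1]$, such that*
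$$\log|\mathcal V|\ge ck,\qquad\|L_v-L_{v'}\|_F\ge t/2\quad(v\ne v'),\qquad\|\bar L^{1/2}L_v^{-1}\bar L^{1/2}-I\|\le Ct/\sqrt p.$$

*Proof.* We use two spectral facts about regular graphs.

- For all large $p$, some 4-regular graph on $p$ nodes has Laplacian eigenvalues in $[1/2,8]$ on $H$ (Friedman, 2008). Let $L_0$ be its Laplacian divided by 16.
- For large $q$ and $1\le D\le q$, at least half of the simple $D$-regular graphs on $2q$ labeled nodes have adjacency norm at most $C\sqrt D$ on $\mathbf 1^\perp$. Cook et al. (2018) prove this for $D=O(q^{2/3})$, and Tikhomirov & Youssef (2019) cover the larger degrees.

Take $q=\lfloor p/2\rfloor$ and $D=\max(1,\lfloor c_0s/p\rfloor)$, where $c_0$ is small. These graphs have $E=qD\le s-2p$ edges.

We first count them. By the van der Waerden permanent bound, a regular bipartite graph with sides of size $q$ and degree at least $q/2$ has at least $(q/(2e))^q$ perfect matchings. Choose $D$ disjoint perfect matchings of $K_{q,q}$ in succession. Each union arises at most $D^E$ times, so there are at least $(q/(2eD))^E$ regular graphs.

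A given graph shares at least $E/2$ edges with at most
$$2^E\sum_{i\le E/2}\binom{2q^2}{i}\le(16eq/D)^{E/2}$$
of them. Greedy selection therefore gives a family $\mathcal V$ that satisfies the spectral bound, has pairwise symmetric differences of at least $E$ edges, and has size
$$|\mathcal V|\ge\tfrac12\Big(\frac{q}{64e^3D}\Big)^{E/2}.$$
For small $c_0$ and large $p_0$, the logarithm of this quantity is at least $cs\log(ep^2/s)$.

Let $K_v$ be the unweighted Laplacian of graph $v$. Let $\Pi$ be the centering projection on the first $2q$ coordinates, extended by zero. Define
$$L_v=L_0+\frac{t}{\sqrt{pD}}K_v,\qquad\bar L=L_0+\frac{t}{\sqrt{pD}}D\Pi.$$
Since $0\preceq K_v\preceq2DI$, all eigenvalues lie in $[1/32,1]$. The off-diagonal entries give
$$\|L_v-L_{v'}\|_F^2\ge2Et^2/(pD)\ge t^2/4.$$
Finally, $\|K_v-D\Pi\|\le C\sqrt D$ and $\|L_v^{-1}-\bar L^{-1}\|\le32^2\|L_v-\bar L\|$, which proves the last claim. ∎

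The last lemma concerns imaginary exponents; the Gaussian product inequality for positive exponents is due to Ouimet & Greaves (2026). Our proof adapts the rotation argument of Pillai & Meng (2016). We use the convention $|0|^{it}=0$ for $t>0$.

**Lemma A.5.** *For a centered Gaussian vector $Y$ and positive numbers $t_j$,*
$$\Big|\mathbb E\prod_j|Y_j|^{it_j}\Big|\le\prod_j\cosh(\pi t_j/2)^{-1/2}=\prod_j\big|\mathbb E|Z|^{it_j}\big|.$$

*Proof.* The equality follows from $|\Gamma(\frac12+iy)|^2=\pi/\cosh(\pi y)$. For the inequality, we may assume that every $Y_j$ has positive variance.

Let $Y'$ be an independent copy of $Y$, and let $\theta_j$ be the argument of $Y'_j+iY_j$. The joint law of these angles is invariant under a common rotation. The function $\Psi(z)=\prod_jz_j^{it_j}$, with arguments in $[0,\pi]$, is bounded and holomorphic on the product of upper half-planes. Substitute
$$z_j(\zeta)=i\,\frac{1-\zeta e^{2i\theta_j}}{1+\zeta e^{2i\theta_j}},\qquad|\zeta|<1.$$
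We have $z_j(0)=i$ and $z_j(e^{2i\theta})=\tan(\theta_j+\theta)$. The mean value property and rotation invariance give
$$\mathbb E\,\Psi\big((Y_j/Y'_j)_j\big)=\Psi(i,\dots,i)=\prod_j\sqrt{q_j},\qquad q_j=e^{-\pi t_j}.$$

For nonzero real $y,y'$,
$$(y/y')^{it_j}=|y|^{it_j}|y'|^{-it_j}\Big(\frac{1+q_j}2+\frac{1-q_j}2\operatorname{sgn}y\operatorname{sgn}y'\Big).$$
Expanding the product and using independence gives
$$\prod_j\sqrt{q_j}=\sum_S\ \prod_{j\notin S}\frac{1+q_j}2\prod_{j\in S}\frac{1-q_j}2\ \Big|\mathbb E\prod_j|Y_j|^{it_j}\prod_{j\in S}\operatorname{sgn}Y_j\Big|^2.$$
Every term is nonnegative. Keep the term $S=\emptyset$, and use $2\sqrt{q_j}/(1+q_j)=1/\cosh(\pi t_j/2)$. ∎

## B. Proof of Theorem 3.4

Since $\ell\ge\min(N,1)\log2$, we have
$$r\le2\max(\varepsilon,\sqrt{k/n})\le2.\tag{10}$$
Apply Lemma A.4 with $t=c_1r$, where $c_1$ is chosen last. Multiply the observations by $\bar L^{1/2}$. Under $L_v$, the good samples then have covariance $I+E_v$, with $\|E_v\|\le Ct/\sqrt p\le1/4$.

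We construct one-sample laws $Q_v$ and a common $Q_*$ such that
$$n\,\mathrm{KL}(Q_v\|Q_*)\le\tfrac18\log|\mathcal V|.\tag{11}$$
Choose a universal $N_0\ge16$ so that $8k/N_0\le\frac18\log|\mathcal V|$.

*Case $N\le N_0$.* Use no outliers, and take $Q_v=\mathcal N(0,I+E_v)$ and $Q_*=\mathcal N(0,I)$. By (10),
$$n\,\mathrm{KL}(Q_v\|Q_*)\le n\|E_v\|_F^2/2\le Cnt^2\le4Cc_1^2N_0k.$$
This gives (11) for small $c_1$.

*Case $N>N_0$.* Set $\alpha=\varepsilon/10$. Let $J$ be the smallest power of two with $2^J\ge N$, so that $4\le J\le3\ell$. The radius in Lemma 3.2 satisfies
$$\tau\ge\frac{c_*\varepsilon}{30\sqrt{\ell(p+\ell)}}=\frac{c_*r}{30\sqrt p}.$$
For small $c_1$ we therefore have $\|E_v\|\le\tau$. Apply that lemma with $B=E_v/\tau$, and let $Q_v=Q_B$. Then
$$n\,\mathrm{KL}(Q_v\|Q_*)\le8n\varepsilon^2/N^2=8k/N,$$
which gives (11). Since $\|\bar A\|\le1/12$ and $\|E_v\|\le1/4$, every outlier covariance is within a factor two of the good covariance.

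In both cases $\log|\mathcal V|\ge8\log2$ for large $p_0$. Fano's inequality and (11) show that every estimator satisfies
$$Q_v^{\otimes n}\big(\|\widehat L-L_v\|_F\ge t/4\big)\ge3/4$$
for some $v$.

By Markov's inequality, more than $b$ outliers are drawn with probability at most $1/10$. Condition on the outlier positions and covariances. Whenever there are at most $b$ outliers, the conditional law of the original observations belongs to $\mathcal P(L_v,b)$. One such law has error probability at least $3/4-1/10>1/2$. ∎

## C. Proof of Lemma 3.2

Put $\bar m=m+J$. The entries of $\Gamma$ in (4) have variance at most two. The standard Gaussian matrix bound (Vershynin, 2018, Theorem 4.4.5) gives $\Pr(\|\Gamma\|>C(\sqrt m+y))\le2e^{-y^2}$. Hence there is a universal $K\ge12$ such that
$$\Pr\big(\|W_B\|>K\sqrt{\bar m}\big)\le e^{-4\bar m},\qquad\mathbb E\|W_B\|^{2j}\le(K^2\bar m)^j\quad(j\le\bar m).\tag{12}$$

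Take $\delta,\pi,\nu$ from Lemma A.2, and set
$$\eta=\frac1{24K},\qquad\sigma=\frac{\eta}{\sqrt{J\bar m}},\qquad\tau=\sigma\delta.$$
Thus $c_*=\eta/(2C_0)$. Define
$$A=\sigma(uI+xB+\sqrt\rho\,W_B),\qquad(u,x,\rho)\sim\pi,$$
$$A_*=\sigma(uI+\sqrt\rho\,W_0),\qquad(u,\rho)\sim\nu,$$
where the Gaussian matrices are independent of the scalar parameters. The law of $A_*$ does not depend on $B$.

**Step 1: exact cancellation.** Fix $v\in\mathbb R^m$, and put $a=\|v\|^2$ and $a'=v^\top Bv$. For $F(u,x)=(au+a'x)^j$, identity (4) gives
$$\mathbb E_W(v^\top Av)^j=\sigma^j\,\mathbb E\big(au+a'x+\sqrt{\rho(a^2-a'^2)}\,Z\big)^j=\sigma^jF_\rho(u,x).\tag{13}$$
Likewise, $\mathbb E_W(v^\top A_*v)^j=\sigma^jG_\rho(u,0)$. These identities hold for every $v$. By (9) and the linearity of $h_j$ in the polynomial $(v^\top Av)^j$,
$$(1-\alpha)h_j(\tau B)+\alpha\,\mathbb Eh_j(A)=\alpha\,\mathbb Eh_j(A_*)\qquad(1\le j\le J).\tag{14}$$

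**Step 2: truncation.** Write $T=|u|+|x|$. Set $\bar A=A$ if $T\le KJ$ and $\|W_B\|\le K\sqrt{\bar m}$, and set $\bar A=0$ otherwise. Then $\|\bar A\|\le2K\eta=1/12$. If $B=\pm I$, then $W_B=0$, so $\bar A$ is a multiple of $I$.

We claim that
$$\|\mathbb Eh_j(\bar A)-\mathbb Eh_j(A)\|_2\le2\cdot4^{-j}2^{-J}\qquad(1\le j\le J),\tag{15}$$
$$\|\mathbb Eh_j(\bar A)\|_2\le2\cdot4^{-j}\qquad(j>J).\tag{16}$$

Fix $(u,x,\rho)$. By (13) and the complex formula for $F_\rho$, we have $\mathbb E_Wh_j(A)=\mathbb Eh_j(A')$ for every $j$, where
$$A'=\sigma\big((u+\sqrt\rho Z_1)I+(x+i\sqrt\rho Z_2)B\big).$$
This matrix is diagonal in an eigenbasis of $B$. Lemma A.3 and $\|Z\|_j\le\sqrt j$ give
$$\|\mathbb E_Wh_j(A)\|_2\le\Big(3\eta\Big(2+\frac T{\sqrt{Jj}}\Big)\Big)^j\qquad(j\le\bar m).\tag{17}$$

Suppose $T\le KJ$ and $j\le\bar m$. On the event $\|W_B\|>K\sqrt{\bar m}$, we have $\|A\|\le2\eta\|W_B\|/\sqrt{\bar m}$. Also $(\bar m/j)^{j/2}\le e^{\bar m/2}$. Lemma A.3, Cauchy–Schwarz and (12) yield
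$$\mathbb E_W\big[\|h_j(A)\|_2;\ \|W_B\|>K\sqrt{\bar m}\big]\le e^{\bar m/2}(6\eta K)^je^{-2\bar m}\le4^{-j}2^{-J}.\tag{18}$$

Suppose instead that $T>KJ$ and $j\le J$. The right side of (17) is then at most
$$\Big(\frac{6\eta T}{\sqrt{Jj}}\Big)^j=4^{-j}\Big(\frac T{KJ}\Big)^j\Big(\frac Jj\Big)^{j/2}\le4^{-j}e^{J/2}\Big(\frac T{KJ}\Big)^J.$$
By Lemma A.2, its integral over $\{T>KJ\}$ is at most $4^{-j}(3\sqrt e/K)^J\le4^{-j}2^{-J}$. Together with (18), this proves (15).

For $J<j\le\bar m$ and $T\le KJ$, the right side of (17) is at most $4^{-j}$. Adding (18) proves (16) in this range. For $j>\bar m$, Lemma A.3 directly gives $\|h_j(\bar A)\|_2\le4^{-j}$.

Define $\bar A_*$ by the same truncation. Estimates (15) and (16) hold for it too, since it is the case $B=0$, $x=0$, with $T\le J$.

**Step 3: the divergence.** Let
$$Q_*=(1-\alpha)\mathcal N(0,I)+\alpha\,\mathbb E\,\mathcal N(0,I+\bar A_*).$$
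Let $q_B$ and $q_*$ be the densities of $Q_B$ and $Q_*$ relative to $\mathcal N(0,I)$, and expand them by Lemma A.3. The constant terms cancel. That lemma also gives $\|h_j(\tau B)\|_2\le(3\eta\delta)^j\le\alpha4^{-j}$. Using (14)–(16),
$$\|q_B-q_*\|_2\le\sum_{j=1}^J4\alpha\,4^{-j}2^{-J}+\sum_{j>J}5\alpha\,4^{-j}\le2\alpha\,2^{-J}.$$
Since $q_*\ge1-\alpha\ge1/2$,
$$\mathrm{KL}(Q_B\|Q_*)\le\chi^2(Q_B\|Q_*)\le2\|q_B-q_*\|_2^2\le8\alpha^24^{-J}.\qquad∎$$

## D. Proofs of Lemma 3.3 and Theorem 3.5

*Proof of Lemma 3.3.* Choose linear coordinates $y$ in which $P_{L'}$ has covariance $I$ and $P_{L''}$ has covariance $\operatorname{diag}(e^{\lambda_j})$. Then $\|\lambda\|=d(L',L'')$.

Let $\omega\ge0$ be whichever of the positive and negative parts of $\lambda$ has the larger norm. Put $t=16\varepsilon\omega/\|\omega\|^2$. Then $\|t\|\le z$ and $\langle t,\lambda\rangle=\pm16\varepsilon$. Define
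$$f=\prod_{j:\,t_j>0}\frac{|y_j|^{it_j}}{\mathbb E|Z|^{it_j}}.$$

Lemma A.5 gives the first property. Next, $P_{L'}f=1$ and $P_{L''}f=e^{\pm8i\varepsilon}$. Their distance is $2\sin(4\varepsilon)\ge8\varepsilon\sin1>6\varepsilon$. The third property follows from $\log\cosh y\le\min(y^2/2,|y|)$. ∎

*Proof of Theorem 3.5.* We first bound the error of $\widetilde L$, and then analyze the refinement.

**The initial estimate.** There are at most $e^k$ edge sets of size $s$. For a fixed pair of edge sets, the members of $\mathcal A$ are positivity sets of functions in a vector space of dimension at most $2s+1$. They therefore form a class of VC dimension at most $2s+1$.

For a clean sample, the VC inequality, bounded differences and a union bound give uniform deviation at most $C\sqrt{k/n}$ on $\mathcal A$, with probability at least $1-e^{-k}$. Replacing $b$ samples changes each empirical probability by at most $\varepsilon$. Hence
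$$\mathrm{TV}(P_{\widetilde L},P_L)\le2\varepsilon+C\sqrt{k/n}\le0.6.$$

Let $e^{\lambda_j}$ be the relative eigenvalues of the two covariances. Their Hellinger affinity is $\prod_j\cosh(\lambda_j/2)^{-1/2}$, and it is at least $1-\mathrm{TV}\ge0.4$. This forces $\|\lambda\|\le7$. Devroye et al. (2018) prove
$$\mathrm{TV}\ge\tfrac1{100}\min\Big\{1,\Big(\sum_j(e^{\lambda_j}-1)^2\Big)^{1/2}\Big\}.$$
Consequently $d(\widetilde L,L)\le C(\varepsilon+\sqrt{k/n})$.

If $N\le N_1$, this is $O(r)$. If $N>N_1\ge1$, it is at most $C_1\varepsilon$, where $C_1$ does not depend on $N_1$. Assume the latter from now on.

**The refinement.** The set $\mathcal C$ lies in the deterministic set
$$\mathcal C_0=\{L'\in\mathcal M:d(L',L)\le(2C_1+1)\varepsilon\}.$$
After congruence by $L^{-1/2}$, the metric $d$ on this ball is equivalent to the Frobenius metric up to universal factors. Each edge set spans a linear space of dimension $s$. A volume bound gives
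$$\log|\mathcal C_0|\le k+s\log(C\varepsilon/\kappa)\le Ck(1+\ell).$$

For a pair at distance at least $200r$, Lemma 3.3 has $z\le0.12\sqrt{\ell(1+\ell/p)}$. Use the bound $z^2$ when $\ell\le p$, and $z\sqrt m$ otherwise. In both cases $\|f\|_\infty\le e^{\ell/4}=U$.

Apply Hoeffding's inequality to real and imaginary parts. The probability that $|\mathbb P_nf-\mathbb E\mathbb P_nf|>\varepsilon/2$ for some such pair in $\mathcal C_0$ is at most
$$4\exp\Big(Ck(1+\ell)-\frac{ckN}{\sqrt{1+N}}\Big).$$
This is at most $e^{-k}$ once $N_1$ is large.

Choose $L^\circ\in\mathcal M$ with $d(L^\circ,L)\le\kappa$. Then $L^\circ\in\mathcal C$. Pinsker's inequality gives $\mathrm{TV}(P_{L^\circ},P_L)\le\kappa/2$, so
$$|P_{L^\circ}f-P_Lf|\le U\kappa=\varepsilon/2.$$
The first property of Lemma 3.3 gives $|\mathbb E\mathbb P_nf-P_Lf|\le2\varepsilon$. Thus $L^\circ$ passes every test in Algorithm 1.

By the second property, two candidates that pass every test are at distance less than $200r$. Therefore
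$$d(\widehat L,L)\le200r+\tfrac12\varepsilon e^{-\ell/4}\le Cr.$$
Inequalities (1) and (10) give the Frobenius bound. ∎

## E. Proofs for Section 4

*Proof of Proposition 4.1.* Multiply the observations by $L_0^{1/2}$. Apply Lemma 3.2 with $\alpha=\varepsilon/10$ and $B=\pm I$. Take the smallest power of two $J\ge4$ with $2^J\ge4b/\sqrt n$, so that $J\le C\ell_1$.

The good precision matrices are $L_\pm=L_0/(1\pm\tau)$, and all outlier precision matrices are positive multiples of $L_0$. By Pinsker's inequality, each $Q_{\pm I}^{\otimes n}$ is within total variation distance $2\sqrt n\,\alpha2^{-J}\le1/20$ of $Q_*^{\otimes n}$.

Since $\|L_+-L_-\|_F\ge2\tau\|L_0\|_F$, every estimator has error at least $\tau\|L_0\|_F$ with probability at least $0.45$ under one of the two laws. Conditioning as in Appendix B loses at most $0.1$. The result follows because $\|L_\pm\|_F\le2\|L_0\|_F$. ∎

*Proof of Proposition 4.2.* Fix a set $\mathcal I$ of $n-2b$ good indices. Chi-squared concentration and a union bound show that, with probability at least $1-1/p$, all pairs $i<j$ satisfy
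$$\sum_{t\in\mathcal I}(X_{ti}-X_{tj})^2\le(n-2b)(1+\xi)\,(e_i-e_j)^\top L^{-1}(e_i-e_j),$$
where $\xi=C'\sqrt{\log p/n}$. Take $C\ge2C'$ in the hypothesis, so that $\varepsilon\ge\lambda+2\xi$.

Keeping $\mathcal I$ and the $b$ zero samples is feasible in (3). The weights of $\widetilde L$ are nonnegative and $\widetilde h$ is optimal given $\widetilde L$. Hence
$$\operatorname{Tr}(\widetilde LS_{\widetilde h})\le(1-\varepsilon+\xi)\operatorname{Tr}(\widetilde LL^{-1}).$$

Suppose $\|\widetilde L\|_1<R$. Stationarity under rescaling of $\widetilde L$ gives
$$m=\operatorname{Tr}(\widetilde LS_{\widetilde h})+\sum_{i<j}\widetilde w_{ij}\operatorname{pen}'_\lambda(\widetilde w_{ij}).$$
The sum is at most $\frac\lambda2\operatorname{Tr}\widetilde L\le\frac\lambda2\operatorname{Tr}(\widetilde LL^{-1})$. Thus $m\le(1-\varepsilon/2)\operatorname{Tr}(\widetilde LL^{-1})$, and
$$\operatorname{Tr}\big((\widetilde L-L)L^{-1}\big)\ge m\varepsilon/2.$$
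Cauchy–Schwarz and $\|L^{-1}\|_F\le\sqrt m/\mu$ give the claim.

Suppose instead that $\|\widetilde L\|_1=R$. The entrywise norm of a Laplacian is twice its trace, so $\operatorname{Tr}(\widetilde L-L)\ge\operatorname{Tr}L\ge m\mu$. Hence $\|\widetilde L-L\|_F\ge\mu\sqrt m$. ∎
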